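# A Short Proof of Cover's Universal Gambling Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C(x)$ be the prefix complexity of a binary string $x$, and let $\ell(x)$ be its length. Cover exhibited a scheme for betting at even odds, starting from one unit, whose capital $S^*$ has two properties:

1) $S^*(x)\ge 2^{\ell(x)-C(x)}$ for every string $x$;

2) $\frac1n\log_2 S^*(X_1\ldots X_n)\to 1-H$ with probability one, for every stationary ergodic binary process with entropy rate $H$.

The first property is elementary. The second is usually derived from the pointwise ergodic theorem and the Shannon–McMillan–Breiman theorem. We prove both properties without assuming either theorem, and without martingale convergence or a covering lemma. The main step concerns the series $\sum_n 2^{an}p(X_1\ldots X_n)$, where $p$ is the law of the process. Its partial sums satisfy a one-step recursion under the shift, and taking expected logarithms shows that it converges with probability one when $a<H$.

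## 1. Introduction

The main result of Cover's report [5] is a single gambling scheme that doubles its capital at least $\ell(x)-C(x)$ times on every string (Theorem 12 there) and grows at the optimal rate $1-H$ on every stationary ergodic binary process (Theorem 13 there). The first statement already has a proof of a few lines, which we include in its standard form. The difficulty lies in the second. For this Cover quotes the theorem of Zvonkin and Levin [14] that complexity per symbol tends to $H$, and compares two complexity measures. The matching upper bound on capital comes from the Shannon–McMillan–Breiman theorem.

The shortest earlier route known to us combines block coding with the sandwich proof of Algoet and Cover [1]. That proof extends the process to negative times, conditions on the infinite past, and applies both the martingale convergence theorem and the ergodic theorem. The alternative of Ornstein and Weiss [11] covers a long sample by blocks and counts the possible coverings; see also Shields [12] and Hochman [8]. Guo [7] gives an account of the martingale, covering and subadditive proofs.

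We shall replace this machinery by one short statement about a recursion, Theorem 1, which is applied twice. One application shows that no scheme grows faster than $1-H$. The other, together with a block code, shows that Cover's scheme grows this fast. The contribution is the first application, the proof of Theorem 2, which we have not found in the literature. The other steps adapt familiar ideas, credited where they occur.

## 2. Preliminaries

Logarithms are to base 2, and "wp 1" means with probability one. We write $\Lambda$ for the empty string and $x(n)=x_1\ldots x_n$. The notation $u\sqsubseteq y$ means that $u$ is a prefix of $y$, possibly $\Lambda$ or $y$ itself.

**Definition:** A *gambling scheme* assigns to each $x\in\{0,1\}^*$ proportions $b(0|x),\,b(1|x)\ge0$ with sum at most 1. Its capital is

$$S(x(n))=2^n\prod_{i=1}^n b\big(x_i\,|\,x(i-1)\big),\qquad S(\Lambda)=1. \tag{1}$$

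A sum less than 1 means that some money is discarded. By induction on $n$,

$$\sum_{x\in\{0,1\}^n}2^{-n}S(x)\le1. \tag{2}$$

Throughout, $X=(X_1,X_2,\ldots)$ is a stationary ergodic binary process, realized as the coordinate process on $\{0,1\}^\infty$. Thus the left shift $T$ preserves probability, and an event $B$ that agrees with $T^{-1}B$ up to a null set has probability 0 or 1. Let $p(u)$ be the probability that $X$ begins with $u$. Stationarity gives

$$p(0u)+p(1u)=p(u). \tag{3}$$

We work on the set $\Omega$ of sequences all of whose prefixes have positive probability. It has probability one, and $T\Omega\subseteq\Omega$ by (3).

**Definition:** Let $H_n=-E\log p(X(n))$. The *entropy rate* is the limit of the nonincreasing conditional entropies,

$$H=\lim_{n\to\infty}H(X_{n+1}|X_1,\ldots,X_n)=\lim_{n\to\infty}(H_{n+1}-H_n). \tag{4}$$

Averaging gives $H_n/n\to H$.

We use three outside facts: Jensen's inequality, monotone convergence, and Kraft's inequality. The last says that $\sum_{w\in W}2^{-\ell(w)}\le1$ for every prefix-free set $W$ of binary strings. Conversely, any finite list of positive integers $l_i$ with $\sum 2^{-l_i}\le1$ is the list of lengths of a prefix code.

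**Theorem 1.** *Let $F_0\le F_1\le\cdots$ and $A_0,A_1,\ldots$ be positive random variables on $\Omega$, each taking finitely many values, such that*

$$F_{n+1}=1+A_n\cdot(F_n\circ T). \tag{5}$$

*Suppose that the $A_n$ are bounded by a common constant $D$, and that $\limsup_n E\log A_n<0$. Then $F=\lim F_n$ is finite wp 1.*

**Proof:** Let $B=\{F=\infty\}$. From (5) we have $F\le1+D\,(F\circ T)$, so $B\subseteq T^{-1}B$. These two events have the same probability, which by ergodicity is 0 or 1.

By (5), stationarity, and $F_n\le F_{n+1}$,

$$E\log A_n=E\log(F_{n+1}-1)-E\log F_n\ \ge\ E\log\Big(1-\frac1{F_{n+1}}\Big). \tag{6}$$

If $B$ had probability one, the last integrand would increase to 0 wp 1, starting from the bounded function $\log(1-1/F_1)$. The right side of (6) would then tend to 0, contradicting $\limsup E\log A_n<0$. ∎

**Corollary:** *Let $g$ be a random variable on $\Omega$ taking finitely many values, and let $t>Eg$. Then, wp 1,*

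$$\sum_{i=0}^{n-1}g\circ T^i<nt\quad\text{for all large }n. \tag{7}$$

**Proof:** Put $Z_m=\prod_{i=0}^{m-1}2^{\,g\circ T^i-t}$, with $Z_0=1$. Theorem 1 applies to $F_n=Z_0+\cdots+Z_n$ and $A_n=2^{g-t}$. Hence $Z_n\to0$ wp 1. ∎

**Remark:** The corollary is a case of Birkhoff's theorem. Theorem 1 is modeled on the arguments of Loynes [10] and Garsia [6] (see also [9, §4.1]), which integrate a recursion for a running maximum. The recursion (5) is familiar from the Shiryaev–Roberts statistic and from random difference equations [4], where convergence is ordinarily deduced from the ergodic theorem. We use a sum in place of a maximum because the linear identity (3) passes through a sum. This is what the next section exploits.

## 3. Application to the growth of capital

**Theorem 2.** *For a stationary ergodic binary process and any real $a<H$,*

$$\sum_{n=0}^\infty 2^{an}\,p(X(n))<\infty\quad\text{wp 1}. \tag{8}$$

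**Proof:** For a string $y$, let

$$G(y)=\sum_{u\sqsubseteq y}2^{a\ell(u)}p(u),$$

so that $F_n=G(X(n))$ is the $n$th partial sum in (8). For $c\in\{0,1\}$, the prefixes of $cy$ are $\Lambda$ and the strings $cu$ with $u\sqsubseteq y$. Therefore

$$G(cy)=1+2^a\,r(c|y)\,G(y),\qquad\text{where}\quad r(c|y)=\frac{\sum_{u\sqsubseteq y}2^{a\ell(u)}p(cu)}{\sum_{u\sqsubseteq y}2^{a\ell(u)}p(u)}. \tag{9}$$

By (3), $r(0|y)+r(1|y)=1$.

Write $Y=X_2\ldots X_{n+1}$. Then (9) is the recursion (5) with $A_n=2^a\,r(X_1|Y)$, and $0<A_n\le2^a$ on $\Omega$. Both $F_n$ and $A_n$ depend on finitely many coordinates. By Jensen's inequality,

$$E\log\frac{r(X_1|Y)\,p(Y)}{p(X_1Y)}\ \le\ \log\sum_{y\in\{0,1\}^n}\ \sum_{c\in\{0,1\}}r(c|y)\,p(y)=0. \tag{10}$$

Since $E\log p(Y)=-H_n$ and $E\log p(X_1Y)=-H_{n+1}$, this says that

$$E\log A_n\le a-(H_{n+1}-H_n).$$

The right side tends to $a-H<0$, so Theorem 1 applies. ∎

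**Remark:** In gambling terms, $r$ is a bet on $X_1$ by someone who has seen the next $n$ symbols. Inequality (10) says that its expected logarithmic return is at most that of the true conditional probabilities. We never need these bets to converge as $n$ grows, which is why no martingale theorem is required.

**Theorem 3.** *For a stationary ergodic binary process, any gambling scheme, and any $a<H$, we have wp 1*

$$2^{-n}S(X(n))\ \le\ n^2\,p(X(n))\ \le\ n^2\,2^{-an}\quad\text{for all large }n. \tag{11}$$

*In particular, $\limsup\frac1n\log S(X(n))\le1-H$ wp 1.*

**Proof:** By (2), the ratio $R_n=2^{-n}S(X(n))/p(X(n))$ has mean at most 1. Thus $\sum_{n\ge1} R_n/n^2$ has finite mean and converges wp 1. The terms of this series and of (8) are eventually less than 1, which gives (11). For the last assertion, let $a$ increase to $H$ through the rationals. ∎

The first inequality in (11) is the usual likelihood ratio bound; see Barron [2] and Algoet and Cover [1].

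## 4. Program complexity and Cover's scheme

Call a partial recursive function from $\{0,1\}^*$ to $\{0,1\}^*$ a *prefix machine* if its domain is prefix-free. As in [5], fix a universal prefix machine $U$. Universality means that for each prefix machine $V$ there is a constant $\gamma$ such that, whenever $V(w)=x$, some program of length at most $\ell(w)+\gamma$ produces $x$ on $U$.

**Definition:** The *complexity* of $x$ is $C(x)=\min\{\ell(w):U(w)=x\}$.

By universality, $C(x)$ is finite for every $x$.

**Theorem 4.** *For a stationary ergodic binary process, $\limsup\frac1nC(X(n))\le H$ wp 1.*

**Proof:** Fix $k\ge1$. For each block $u\in\{0,1\}^k$ with $p(u)>0$, put $L(u)=\lceil-\log p(u)\rceil+1$. Then $\sum2^{-L(u)}\le\frac12$. So there is a prefix code with a word of length $L(u)$ for each such block, and three further words of length 3 meaning "0", "1" and "stop".

Let $V$ decode any string of codewords that ends at its first "stop". This is a prefix machine. Its code table is finite, so $p$ need not be computable.

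Put $g=L(X(k))$, and let $0\le j<k\le n$. Spell $X(n)$ as $j$ single symbols, then as many $k$-blocks as fit, then fewer than $k$ single symbols. Every block has a codeword, since $T\Omega\subseteq\Omega$. The single symbols and the "stop" cost fewer than $6k$ bits. Hence

$$C(X(n))\le\gamma+6k+\sum_{\substack{0\le i<n\\ i\equiv j\ (\mathrm{mod}\ k)}}g\circ T^i.$$

Averaging over the $k$ values of $j$ gives

$$C(X(n))\le\gamma+6k+\frac1k\sum_{i=0}^{n-1}g\circ T^i. \tag{12}$$

Since $Eg<H_k+2$, inequality (7) yields $\limsup\frac1nC(X(n))\le(H_k+2)/k$ wp 1. Now let $k\to\infty$. ∎

**Remark:** This is the classical block coding bound, with Shannon's code lengths and the standard averaging over starting positions. Compare [3], [12] and [14].

**Definition:** *Cover's scheme* is

$$b^*(c|x)=\frac{M(xc)}{M(x0)+M(x1)},\qquad\text{where}\quad M(x)=\sum_{z\in\{0,1\}^*}2^{-C(xz)}. \tag{13}$$

Shortest programs for distinct strings form a prefix-free set. Kraft's inequality therefore gives $0<M(x)\le M(\Lambda)\le1$, and $b^*$ is well defined. Let $S^*$ be its capital.

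**Theorem 5 (Cover).**

*a) For every $x\in\{0,1\}^*$, we have $S^*(x)\ge2^{\ell(x)-C(x)}$.*

*b) For every stationary ergodic binary process with entropy rate $H$,*

$$\frac1n\log S^*(X(n))\to1-H\quad\text{wp 1}. \tag{14}$$

**Proof:** Since $M(x)=2^{-C(x)}+M(x0)+M(x1)$, we have $b^*(c|x)\ge M(xc)/M(x)$. These lower bounds telescope in (1), giving

$$2^{-\ell(x)}S^*(x)\ge\frac{M(x)}{M(\Lambda)}\ge2^{-C(x)}.$$

This proves a). Combine it with (11) and take logarithms. For each $a<H$, wp 1 and for all large $n$,

$$an-2\log n\ \le\ -\log p(X(n))-2\log n\ \le\ n-\log S^*(X(n))\ \le\ C(X(n)). \tag{15}$$

Divide by $n$, apply Theorem 4 on the right, and let $a$ increase to $H$ through the rationals. This proves b). ∎

**Corollary (Shannon–McMillan–Breiman; Zvonkin–Levin):** *For a stationary ergodic binary process, both $-\frac1n\log p(X(n))$ and $\frac1nC(X(n))$ tend to $H$ wp 1.*

**Proof:** The same squeeze applies to the second and fourth terms of (15). ∎

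**Remark:** The telescoping in a) is the standard argument for normalizing a semimeasure, as in Solomonoff [13]. Equation (65) of [5] is printed with denominator $M(x)$, so its two proportions sum to less than 1, although the accompanying text describes the normalized scheme (13). Theorem 5 holds for both versions. Its proof uses only that $b^*(c|x)\ge M(xc)/M(x)$ and that the two proportions sum to at most 1.

## 5. Conclusions

Cover's theorem has been proved for his own scheme, with no loss in the exponent, and for every stationary ergodic binary process, computable or not. Theorem 3 shows that no scheme has a higher growth rate on such a process.

Ergodicity is used only in Theorem 1. That theorem and the identity (9) do the work previously done by the ergodic theorem together with martingale convergence or a covering argument. The two limit theorems on which the original proof relied, the Shannon–McMillan–Breiman theorem and the convergence of complexity per symbol, follow from the same chain of inequalities (15).
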